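# One-Parameter Families of Optimization Problems: One Curve through All Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We embed a smooth problem with equality constraints into the problems obtained by tilting its objective function and shifting its right-hand sides. The generalized critical points are assumed to stay bounded on compact parameter sets. For generic data, we construct a regular periodic family of such problems, returning several times to the given one, in which a single curve of generalized critical points passes through all critical points of the given problem. The same holds for every regular problem if an arbitrarily small additional perturbation is admitted. Consequently, pathfollowing along randomly chosen families, without jumps and without a feasible starting point, almost surely visits all critical points, each with the same asymptotic frequency. If there are no constraints, or if the feasible set has odd dimension, the induced permutations of the critical points generate the full symmetric group. Families of bounded algebraic degree do not suffice, already for unconstrained problems in two or more variables. No bound on the running time is claimed.

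**Key Words.** Parametric optimization, generalized critical points, pathfollowing, turning points, real monodromy, global optimization.

## 1. Introduction

Let $0\le m<n$ and $d=n-m$. For $F=(f_0,\dots,f_m)^\top\in C^\infty(\mathbb R^n,\mathbb R^{m+1})$, put $h=(f_1,\dots,f_m)^\top$, and consider the problem

$$(P):\quad \text{minimize } f_0(x),\ \text{subject to } h(x)=0. \tag{1}$$

A feasible point $x$ is a *generalized critical point* (g.c. point) if $\lambda^\top DF(x)=0$ for some $\lambda=(\lambda_0,\dots,\lambda_m)^\top\ne0$. At such a point, we write

$$\mathcal L=\lambda^\top F,\quad J=D_xh,\quad H=D_x^2\mathcal L,\quad B=W^\top HW,\quad g=W^\top D_x^\top f_0, \tag{2}$$

where the columns of $W$ form a basis for $\operatorname{Ker}J$. The following types were introduced by Jongen, Jonker, and Twilt (Ref. 1).

**Type 1.** $\lambda_0\neq0$, $\operatorname{rank}J=m$, and $B$ is nonsingular. The *index* is the number of negative eigenvalues of $B/\lambda_0$.

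**Type 2.** $\lambda_0\ne0$, $\operatorname{rank}J=m$, $\dim\operatorname{Ker}B=1$, and

$$\beta_1:=D_x^3\mathcal L(v,v,v)+3\eta^\top D_x^2h(v,v)\ne0.$$

Here, $v\ne 0$ spans $W\operatorname{Ker}B$, and $\eta=-(JJ^\top)^{-1}JHv$.

**Type 3.** $\lambda_0=0$, $\operatorname{rank}J=m-1$, $B$ is nonsingular, and $g^\top B^{-1}g\ne0$.

In each case, $\lambda$ is unique up to a factor.

**Definition 1.1.** The problem $P$ is *regular* if all its g.c. points are of Type 1; they are then called *critical points*. A family $F(x,t)$, with $t$ real, is *regular* if every g.c. point of every member is of Type 1, 2, or 3, and if

$$\beta_2:=D_t(D_x\mathcal L\,v)+\eta^\top D_th\ne0\ \text{ at Type 2},\qquad D_t\mathcal L\ne0\ \text{ at Type 3}. \tag{3}$$

**Theorem 1.1.** (Ref. 1, Theorems 2.2 and 2.3). For a regular family, the set $\Sigma$ of all pairs $(x,t)$, with $x$ a g.c. point for the parameter $t$, is a one-dimensional manifold. The critical points of $t|_\Sigma$ are nondegenerate, and they are the points of Type 2 and Type 3. The index is constant along arcs of Type 1. It changes by one at Type 2, and from $\alpha$ to $d-\alpha$ at Type 3.

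So, a component of $\Sigma$ can be followed through all its turning points, including those at which the constraint qualification fails. The theorem does not say which critical points will be met. In general, $\Sigma$ has many components, and the one through the starting point may miss the global minimizer, or even the problem to be solved. This is the basic obstacle in pathfollowing. Guddat, Guerra Vazquez, and Jongen (Ref. 2) attack it by jumps between components, but a jump is not available at every singularity.

The question is older for unconstrained problems. Branin (Ref. 3) followed the curve $D^\top f_0(x)=ta$ through its turning points in order to find many critical points. This curve may be disconnected (Ref. 4). Diener (Ref. 5) connected all critical points by a branched net of trajectories. Probability-one homotopies (Ref. 6), and the deformations of Kojima and Hirabayashi under a constraint qualification (Ref. 7), are designed to reach one solution.

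For polynomial data, all *complex* critical points can be reached by monodromy (Refs. 8 and 9), and their number can be estimated statistically (Ref. 10). Over the reals, Hauenstein and Regan (Ref. 11) considered solutions that stay nonsingular along a loop. The resulting real monodromy need not be transitive.

In this paper, we show that the obstacle can be removed by the choice of the family. If curves are followed through Types 2 and 3, then one curve of a regular family can be made to pass through all critical points. Such families need not be known in advance, since a fixed random rule produces them with positive probability. The combinatorial step in the proof is Kotzig's switching argument for Euler tours (Ref. 12). The determination of the monodromy group follows the classical scheme of transitivity and transpositions (cf. Ref. 13).

## 2. Statement of the Theorems

Fix a positive function $\omega\in C^\infty(\mathbb R^n,\mathbb R)$. Let $\mathcal Q$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{m+1}$ of degree at most five. Let $U$ be either $\{0\}$ or a convex open neighborhood of $0$ in $\mathcal Q$. Put $\mathcal P=\mathbb R^n\times\mathbb R^m\times U$ and $k=\dim\mathcal P$. For $p=(a,b,q)\in\mathcal P$, let $P(p)$ be the problem with data

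$$F(x,p)=F(x)-\begin{pmatrix}a^\top x\\ b\end{pmatrix}+\omega(x)q(x). \tag{4}$$

We call (4) the *canonical unfolding* if $U=\{0\}$, and the *extended unfolding* otherwise. The canonical unfolding consists of the problems

$$\text{minimize } f_0(x)-a^\top x,\ \text{subject to } h(x)=b .$$

In the extended unfolding, the choice of $\omega$ and $U$ makes the last term in (4) as small as we please. A parameter $p$ is *regular* if $P(p)$ is regular.

Define

$$E=\{(x,[\lambda],p)\in\mathbb R^n\times\mathbb{RP}^m\times\mathcal P\mid \lambda^\top D_xF(x,p)=0,\ h(x,p)=0\}, \tag{5}$$

and let $\pi:E\to\mathcal P$ be the projection. Let $Z$ be the set of points of $E$ that are of none of the three types. Let $\Theta$ be the set of those $p$ for which $\pi^{-1}(p)$ contains a point of $Z$, or two points that are not of Type 1. Dimension will mean Hausdorff dimension, and a set of negative dimension is empty.

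**Definition 2.1.** The unfolding is *proper* if the g.c. points of $P(p)$ stay bounded as $p$ ranges over a compact subset of $\mathcal P$. It is *tame* if the following conditions hold:

(T1) the equations in (5) have maximal rank, so that $E$ is a manifold of dimension $k$;

(T2) $\dim Z\le k-2$ and $\dim\Theta\le k-2$;

(T3) the set of points of $E$ at which $\operatorname{rank}D\pi\le k-2$ has dimension at most $k-3$.

The unfolding is proper, for example, if $\|h(x)\|\to\infty$ as $\|x\|\to\infty$ and each $\omega q$, $q\in U$, is bounded. For $m=0$, it is proper if $\|Df_0(x)\|\to\infty$ and each $D(\omega q)$ is bounded.

**Theorem 2.1.** (Genericity). Let $F$ be arbitrary. Then, its extended unfolding is tame. Moreover, for almost all $q\in\mathcal Q$, the canonical unfolding of $F+\omega q$ is tame.

Taking $\omega=1$, we see that almost all polynomial problems of a given degree at least five have a tame canonical unfolding.

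A *path* is a smooth map $\gamma:[0,1]\to\mathcal P$ whose endpoints are regular. A *closed path* is a smooth map $\gamma:\mathbb R/\mathbb Z\to\mathcal P$. Either is called *admissible* if it avoids $\Theta$ and the family $F(x,\gamma(t))$ is regular. The set of g.c. points of this family is denoted by $\Sigma(\gamma)$.

**Theorem 2.2.** (One Curve). Let the unfolding be proper and tame. For $j=1,\dots,N$, let $p_j$ be a regular parameter, and let $x_j$ be a critical point of $P(p_j)$. Let $0\le\tau_1<\dots<\tau_N<1$. Then, there is an admissible closed path $\gamma$, with $\gamma(\tau_j)=p_j$, such that all points $(x_j,\tau_j)$ lie on one connected component of $\Sigma(\gamma)$.

The same is true for every closed path that is sufficiently $C^1$-close to $\gamma$ and has the same values at the $\tau_j$. In particular, $\gamma$ can be taken to be a trigonometric polynomial.

The $p_j$ need not be distinct. If $P$ is regular, we may take all $p_j=0$ and let $x_j$ run through all critical points of $P$. We may also add a starting problem with a known critical point.

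Such a starting problem is always at hand. Choose $x^0$, $\lambda_1,\dots,\lambda_m$, and $q$, put $\lambda_0=1$, and solve the equations in (5) for $a$ and $b$. If the unfolding is proper and tame, almost every choice gives a regular parameter $p^0$ (Lemma 3.2).

Let $p^0,p^1$ be regular parameters, and let $C^0,C^1$ be the sets of critical points of the two problems, regarded as disjoint. For a proper unfolding and an admissible path from $p^0$ to $p^1$, the set $\Sigma(\gamma)$ is a compact one-dimensional manifold with boundary $C^0\sqcup C^1$. Its arcs pair off the points of $C^0\sqcup C^1$. We call this pairing the *matching* of $\gamma$.

We draw random paths

$$\gamma(t)=(1-t)p^0+tp^1+t(1-t)\sum_{i=0}^{\ell}u_it^i. \tag{6}$$

Here, $\ell$ takes every value $0,1,2,\dots$ with positive probability, and the $u_i\in\mathbb R^k$ are independent standard Gaussian vectors. For the extended unfolding, we condition on the event that $\gamma$ stays in $\mathcal P$.

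**Pathfollowing Step.** Given a point of $C^0\sqcup C^1$, draw a new independent path (6). Follow the arc of $\Sigma(\gamma)$ that begins at the given point, and output its other end.

Each arc begins where the previous one ended. So, the iteration makes no jumps.

**Theorem 2.3.** (Equidistribution). Let the unfolding be proper and tame. Let $p^0,p^1$ be regular, with $C^0,C^1$ nonempty, and start at any $x^0\in C^0$. Then:

(a) almost surely, all paths drawn are admissible, and the iterates form an irreducible Markov chain with a symmetric transition matrix;

(b) almost surely, every point of $C^0\sqcup C^1$ is visited with asymptotic frequency $1/(|C^0|+|C^1|)$;

(c) between two consecutive visits to $x^0$, the expected number of visits to points of $C^1$ with index $\alpha$ equals the number of such points.

For example, let $P$ be any regular feasible problem with $\|h(x)\|\to\infty$, and use an extended unfolding with bounded terms $\omega q$. Then, the iteration with $p^1=0$ reaches a global minimizer, and every component of the feasible set, in a finite expected number of steps. By (c), it also gives unbiased estimates for the number of local minimizers and for the Euler characteristic of the feasible set.

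If the starting problem has only one critical point, all steps can be merged into one family. Let $\gamma_1,\gamma_2,\dots$ be independent paths (6). Traverse them alternately forward and backward, to obtain $\gamma:[0,\infty)\to\mathcal P$ with $\gamma(2i)=p^0$ and $\gamma(2i+1)=p^1$. Reparametrize each piece so that $\gamma$ is smooth, with all derivatives vanishing at the integers.

**Theorem 2.4.** (One Homotopy). Let the unfolding be proper and tame, let $p^0,p^1$ be regular, and suppose that $C^0=\{x^0\}$. Then, almost surely, the family $F(x,\gamma(t))$ is regular and the component of $\Sigma(\gamma)$ through $(x^0,0)$ passes through every critical point $x$ of $P(p^1)$. More precisely, it contains $(x,2i+1)$ for a set of integers $i$ of positive density.

For instance, let $m=0$ and $f_0(x)=\tfrac12\|x\|^2+\psi(x)$, where $D\psi$ is bounded and $D^2\psi\to0$ at infinity. Then, in the canonical unfolding, $C^0$ is a single point whenever $\|p^0\|$ is large. For generic problems of this kind, Branin's aim is thus attained once his straight line is replaced by a random path.

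Next, suppose that $d$ is odd or $m=0$. By Theorem 1.1, the parity of the index then changes at every turning point. So, $\Sigma(\gamma)$ can be oriented in such a way that $t$ increases exactly where the index is even.

Let $p$ be regular, and let $C$ be the set of critical points of $P(p)$. For an admissible path from $p$ to $p$, each $x\in C$ is the initial point of exactly one oriented arc and the final point of exactly one. Sending initial points to final points defines a permutation $\sigma_\gamma$ of $C$.

**Theorem 2.5.** (Monodromy). Let the unfolding be proper and tame, let $p$ be regular, and let $d$ be odd or $m=0$. Then, the permutations $\sigma_\gamma$ generate the full symmetric group of $C$.

Our last theorem explains why the degree in (6) is unbounded.

**Theorem 2.6.** (Degree). Let $m=0$, $n\ge2$, and $r\ge1$. There are a function $\bar f\in C^\infty(\mathbb R^n,\mathbb R)$ and an $\varepsilon>0$ such that every smooth $f_0$ with

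$$|f_0-\bar f|+\|Df_0-D\bar f\|<\varepsilon\quad\text{on }\mathbb R^n$$

has the following properties. Its canonical unfolding is proper. Its stationary points fall into two nonempty classes, the first of which contains all global minimizers. No connected set meets both classes if $D^\top f_0$ maps it into the zero set of a nonzero polynomial of degree at most $r$.

For $r=1$, this covers all of Branin's trajectories, and all homotopies whose tilts stay in a hyperplane. A polynomial path of bounded degree lies in a hypersurface of bounded degree. So, for suitable $r$, no sequence of such paths from $0$ to $0$ leads from the second class to the first.

## 3. Proof of the Theorems

In an affine chart of $\mathbb{RP}^m$, we put $y=(x,\lambda)\in\mathbb R^{n+m}$ and $\Phi(y,p)=(D_x^\top\mathcal L,h)$. Then, $E$ is the zero set of $\Phi$. Under (T1), $\operatorname{Ker}D\pi$ is identified with $\operatorname{Ker}D_y\Phi$. We begin by computing this kernel.

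**Case 1.** $\lambda_0\ne0$. We normalize $\lambda_0=1$ and obtain

$$D_y\Phi=\begin{bmatrix}H&J^\top\\ J&0\end{bmatrix},\qquad \dim\operatorname{Ker}D_y\Phi=(m-\operatorname{rank}J)+\dim\operatorname{Ker}B. \tag{7}$$

On the open set $E_0=E\cap\{\lambda_0\ne0\}$, the equations can be solved for $a$ and $b$. So, $(x,\lambda_1,\dots,\lambda_m,q)$ are global coordinates, which identify $E_0$ with the convex set $\mathbb R^{n+m}\times U$.

**Case 2.** $\lambda=(0,\mu)$. We let the last $m$ multipliers vary in $\mu+\mu^\perp$. Then,

$$D_y\Phi(\dot x,\dot\lambda_0,\dot\mu)=(H\dot x+\dot\lambda_0D_x^\top f_0+J^\top\dot\mu,\ J\dot x). \tag{8}$$

The covector $(0,\mu^\top)$ annihilates the image, so $D_y\Phi$ is singular. If $\operatorname{rank}J=m-1$, then $J^\top$ maps $\mu^\perp$ isomorphically onto $(\operatorname{Ker}J)^\perp$. Putting $\dot x=W\xi$, we find

$$\operatorname{Ker}D_y\Phi\cong\{(\xi,\dot\lambda_0)\mid B\xi+\dot\lambda_0g=0\}. \tag{9}$$

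**Proof of Theorem 2.1.** Consider the extended unfolding. Map $(x,[\lambda],p)$ to the pair consisting of $[\lambda]$ and the Taylor coefficients, up to order three, of $F(\cdot,p)$ at $x$. Since $\omega>0$, variation of $q$ changes these coefficients arbitrarily. So, the map is a submersion.

The set $E$ is the preimage of the manifold $\mathcal E$ defined by $h=0$ and $\lambda^\top D_xF=0$, which has codimension $n+m$. This gives (T1).

On the part $\lambda_0=1$ of $\mathcal E$, the matrices $J$, $H$ and the third derivatives of $f_0$ vary freely. On the hypersurface $\lambda_0=0$, the same is true for $H$, for $D_xf_0$, and for $J$ subject to $\mu^\top J=0$. The set $Z$ is the preimage of the following semialgebraic sets.

| | Condition | Codimension in $\mathcal E$ |
|---|---|---|
| $\lambda_0\ne0$ | $\operatorname{rank}J<m$ | $d+1$ |
| | $\operatorname{rank}J=m$, $\dim\operatorname{Ker}B\ge2$ | $3$ |
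| | $\operatorname{rank}J=m$, $\dim\operatorname{Ker}B=1$, $\beta_1=0$ | $2$ |
| $\lambda_0=0$ | $\operatorname{rank}J\le m-2$ | $d+3$ |
| | $\operatorname{rank}J=m-1$, $B$ singular | $2$ |
| | $\operatorname{rank}J=m-1$, $B$ nonsingular, $g^\top B^{-1}g=0$ | $2$ |

Each is a finite union of manifolds of at least the stated codimension. Since $d\ge1$, we obtain $\dim Z\le k-2$.

By (7) and (9), a kernel of dimension at least two occurs only in the second row, in the fourth row, or in one of the following situations:

- $\lambda_0\ne0$, $\operatorname{rank}J=m-1$, and $B$ is singular;
- $\lambda_0\ne0$ and $\operatorname{rank}J\le m-2$;
- $\lambda_0=0$, $\operatorname{rank}J=m-1$, and the matrix $[B,\,g]$ is not surjective.

These three have codimensions $d+2$, $2(d+2)$, and $3$. This proves (T3).

Now, consider two distinct points of Type 2 or 3 over the same $p$. Their $x$-components differ, because the multiplier is unique up to a factor. By Hermite interpolation, polynomials of degree five realize arbitrary 2-jets at two distinct points. For each of the two points, lying in $E$ and not being of Type 1 is a condition of codimension $n+m+1$ on $[\lambda]$ and the 2-jet. So, these pairs lie in finitely many manifolds of dimension at most

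$$2(n+m)+k-2(n+m+1)=k-2.$$

The set $\Theta$ is covered by their projections and by $\pi(Z)$. This proves (T2).

Finally, take $U=\mathcal Q$. Apply Sard's theorem to the projections onto $\mathcal Q$ of $E$ and of the finitely many manifolds above. Over a common regular value $q$, the fibers have the same codimensions as before. The types and the kernel of $D_y\Phi$ depend only on the Taylor coefficients and on $[\lambda]$. Hence, the canonical unfolding of $F+\omega q$ is tame. □

From now on, up to the proof of Theorem 2.6, the unfolding is proper and tame. In particular, $\pi$ is a proper map.

**Lemma 3.1.** The map $\pi$ is a local diffeomorphism exactly at the points of Type 1. Near a point $z$ of Type 2 or 3, the manifold $E$ is diffeomorphic over $\mathcal P$ to

$$\{(s,p)\mid s^2=\varphi(p)\}, \tag{10}$$

where $\varphi$ is smooth and $D\varphi\ne0$. The points with $s=0$ have the same type as $z$. For a path through $\pi(z)$, condition (3) is equivalent to $(\varphi\circ\gamma)'\ne0$.

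**Proof.** The first statement follows from (7) and (8). At a point of Type 2 or 3, the kernel of $D_y\Phi$ is spanned by one vector $\zeta$. Let the covector $\nu\ne0$ annihilate the image.

Solving $n+m-1$ of the equations reduces $\Phi=0$ to one scalar equation $\chi(s,p)=0$. At $z$, we have

$$\chi=\chi_s=0,\qquad\chi_{ss}=\nu D_y^2\Phi(\zeta,\zeta),\qquad D_p\chi=\nu D_p\Phi,$$

and $D_p\chi\ne0$ by (T1). If $\chi_{ss}\ne0$, the Morse lemma with parameters gives (10), with $D\varphi$ a nonzero multiple of $\nu D_p\Phi$.

At Type 2, we may take $\zeta=\nu^\top=(v,\eta)$. Then, $\chi_{ss}=\beta_1$ and $\nu D_p\Phi\,\gamma'=\beta_2$. Nearby singular points of $\pi$ are of Type 2, by continuity.

At Type 3, we take $\nu=(0,\mu^\top)$. By (9), we may take $\dot\lambda_0=1$ and $\dot x=-WB^{-1}g$ in $\zeta$. Then,

$$\chi_{ss}=\dot x^\top H\dot x=g^\top B^{-1}g,\qquad \nu D_p\Phi\,\gamma'=D_t\mathcal L .$$

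Since $\dot\lambda_0\neq0$, the equation $\lambda_0=0$ defines a hypersurface in $E$. It consists of singular points of $\pi$, so it coincides with $\{s=0\}$ near $z$. On it, the conditions for Type 3 are open. □

Let $\Delta$ be the set of nonregular parameters outside $\Theta$.

**Lemma 3.2.** The set $\Theta$ is closed, and $\Delta$ is a closed smooth hypersurface in $\mathcal P\setminus\Theta$. Every $p\notin\Theta$ has a neighborhood $V$ such that $\pi^{-1}(V)$ is a finite disjoint union of sheets mapped diffeomorphically onto $V$ and, if $p\in\Delta$, of one piece (10). Moreover, $\dim\pi^{-1}(\Theta)\le k-2$, and $\pi^{-1}(\Delta)$ is a closed hypersurface in $E\setminus\pi^{-1}(\Theta)$.

**Proof.** The fiber over $p\notin\Theta$ is compact and, by Lemma 3.1, discrete. At most one of its points is not of Type 1. Properness now gives the decomposition of $\pi^{-1}(V)$. In particular, $V$ misses $\Theta$, and $V\cap\Delta$ is either empty or equal to $\{\varphi=0\}$. This also describes $\pi^{-1}(\Delta)$.

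The set $E\setminus Z$ is covered by countably many manifolds on which $\pi$ is an embedding. So, (T2) gives the bound for $\pi^{-1}(\Theta)$. □

Thus, a path is admissible if and only if it avoids $\Theta$ and is transversal to $\Delta$.

**Lemma 3.3.** Let $M$ be a manifold of dimension $i$. Let $\Psi:M\times\mathbb R^e\to\mathbb R^l$ be smooth, and suppose that each $\Psi(\tau,\cdot)$ is a submersion. Let $A\subset\mathbb R^l$ have dimension at most $l-i-1$, and let $Y\subset\mathbb R^l$ be a submanifold. Then, for almost all $u$, the map $\Psi(\cdot,u)$ avoids $A$ and is transversal to $Y$.

**Proof.** Locally, $\Psi^{-1}(A)$ is diffeomorphic to a subset of $A\times\mathbb R^{i+e-l}$. So, it has dimension at most $e-1$, and its projection to $\mathbb R^e$ is a null set. The second assertion is the parametric transversality theorem (Ref. 14). □

We call a path *transversal* if the image of $D\pi(z)$ and the vector $\gamma'(t)$ span $\mathbb R^k$ whenever $\pi(z)=\gamma(t)$. In this case,

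$$\{(z,t)\mid\pi(z)=\gamma(t)\} \tag{11}$$

is a compact one-dimensional manifold with boundary, and it defines a matching. Admissible paths are transversal. For them, forgetting the multiplier identifies (11) with $\Sigma(\gamma)$.

**Lemma 3.4.** Among the paths with given endpoints, the admissible ones are $C^1$-open and dense, and the transversal ones are $C^1$-open. The matching is locally constant on the set of transversal paths.

**Proof.** Openness follows from Lemma 3.2 and from properness. For density, apply Lemma 3.3 to $\gamma(t)+t(1-t)u$, $0<t<1$, with $A=\Theta$ and $Y=\Delta$.

Two nearby transversal paths are joined by a segment of transversal paths. The sets (11) along this segment form a compact surface, which is mapped submersively onto the segment. Its boundary points over $t=0,1$ do not move. By Ehresmann's theorem, the surface is a product. So, the matching is constant along the segment. □

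We now turn to the main step. Since $E_0$ is convex, any of its points can be joined by a curve $c$. However, wherever $c$ crosses a point of Type 2, the path $\pi\circ c$ is tangent to $\Delta$. Every admissible perturbation breaks $c$ at such a place. The proof shows that the pieces can nevertheless be kept on one curve.

**Proof of Theorem 2.2.** Let $z_j\in E_0$ be the point given by $x_j$ and $p_j$. Choose a smooth curve $c:\mathbb R/\mathbb Z\to E_0$ with $c(\tau_j)=z_j$.

In the coordinates on $E_0$, add to $c$ a term $\kappa(t)u$. Here, $\kappa$ is smooth and vanishes exactly at the $\tau_j$, and $u$ is small. By Lemmas 3.2 and 3.3, we may then assume that $c$ avoids $\pi^{-1}(\Theta)$ and is transversal to $\pi^{-1}(\Delta)$.

Put $\gamma_0=\pi\circ c$. Let $t_1,\dots,t_K$ be the finitely many times at which $c(t)$ is not of Type 1. At all other times, $\pi$ is a local diffeomorphism at $c(t)$, and so $\gamma_0$ is transversal to $\Delta$.

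Let $\Gamma$ be the set (11) for $\gamma_0$. It is compact, and it is a one-dimensional manifold away from the points $(c(t_i),t_i)$. It contains the graph of $c$. Hence, all points $(z_j,\tau_j)$ lie in one connected component of $\Gamma$.

Fix $i$, and take a neighborhood $V$ of $\gamma_0(t_i)$ as in Lemma 3.2, with $\varphi$ as its first coordinate. Near $t_i$, the curve $c$ lies in the piece (10). Its $s$-coordinate $s(t)$ has a simple zero at $t_i$, and

$$\varphi(\gamma_0(t))=s(t)^2 .$$

Choose a small closed interval $I_i$ around $t_i$ on which $s'\ne0$. We take these intervals disjoint and free of the $\tau_j$. Over $I_i$, the set $\Gamma$ consists of graphs lying in the ordinary sheets and of the cross $s=\pm s(t)$.

Label the four ends of the cross by $L_\pm$ and $R_\pm$, according to the endpoint of $I_i$ and the sign of $s$. Let $\kappa_i\geq0$ be smooth, supported in the interior of $I_i$, and equal to one near $t_i$. Change only the first coordinate of $\gamma_0$ on $I_i$, replacing it by

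$$s(t)^2+\varepsilon_i\kappa_i(t). \tag{12}$$

For small $\varepsilon_i>0$, the function (12) is positive. The cross is replaced by two arcs, joining $L_+$ to $R_+$ and $L_-$ to $R_-$.

For small $\varepsilon_i<0$, the function (12) has exactly two zeros, and both are simple. The cross is replaced by two arcs, joining $L_+$ to $L_-$ and $R_+$ to $R_-$.

The graphs in the ordinary sheets keep their endpoints. So, each of the $2^K$ choices of signs gives an admissible closed path $\gamma$ with $\gamma(\tau_j)=p_j$. The set $\Sigma(\gamma)$ is a finite union of circles, obtained from $\Gamma$ by resolving each cross in the chosen way.

Choose the signs such that the number of circles is minimal. Suppose that the two arcs replacing some cross lie on different circles. Removing these two arcs leaves two intervals. The other resolution joins each end of the first interval to an end of the second, and so produces one circle instead of two. This contradicts minimality.

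Hence, at each cross, all four ends lie on the same circle. Consequently, every connected component of $\Gamma$ gives rise to exactly one circle. In particular, all points $(x_j,\tau_j)$ lie on one circle.

For the remaining assertions, cut $\gamma$ at the $\tau_j$ and apply Lemma 3.4 to the pieces. Trigonometric polynomials with the prescribed values are $C^1$-dense among closed paths with these values. □

**Proof of Theorem 2.3.** Apply Lemma 3.3 to (6), with $u=u_0$ and with $\ell$ and the other coefficients fixed. It follows that $\gamma$ is almost surely admissible.

Every path from $p^0$ to $p^1$ can be written as $(1-t)p^0+tp^1+t(1-t)u(t)$, with $u$ smooth. By polynomial approximation of $u$, each of its $C^1$-neighborhoods has positive probability. By Lemma 3.4, the matching of any admissible path therefore occurs with positive probability.

The transition probability from $x$ to $x'$ is the probability that $x$ and $x'$ are matched. This is symmetric in $x$ and $x'$.

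Let $x\in C^0$ and $x'\in C^1$. Theorem 2.2, with $\tau_1=0$ and $\tau_2=1/2$, gives a circle through $(x,0)$ and $(x',1/2)$. Cut this circle at all its points over $t=0$ and $t=1/2$. Each resulting arc lies over one half of the closed path. Both halves, suitably parametrized, are admissible paths from $p^0$ to $p^1$. So, each arc is a transition of positive probability, and $x$ communicates with $x'$. As $C^0$ and $C^1$ are nonempty, the chain is irreducible. This proves (a).

The invariant distribution of a symmetric irreducible chain is uniform. So, (b) follows from the ergodic theorem for finite chains. The expected number of visits to a state between consecutive visits to $x^0$ is the ratio of their invariant probabilities, which is one. This proves (c). For both facts, see Ref. 15, Sections 1.7 and 1.10. □

**Proof of Theorem 2.4.** Almost surely, all pieces are admissible. The reparametrization preserves this, since $p^0$ and $p^1$ are regular.

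Over $[2i,2i+2]$, the set $\Sigma(\gamma)$ is a compact one-dimensional manifold with exactly two boundary points, $(x^0,2i)$ and $(x^0,2i+2)$. So, an arc $A_i$ joins them. The union of these arcs is the component through $(x^0,0)$.

Fix $x\in C^1$. By Theorem 2.2, there is an admissible closed path with a circle through $(x^0,0)$ and $(x,1/2)$. Since $C^0$ is a single point, cutting at $t=0$ turns this circle into one arc. The matchings of the two halves occur with positive probability.

Hence, the events $(x,2i+1)\in A_i$ have a common positive probability. They are independent, and the strong law of large numbers applies. □

**Proof of Theorem 2.5.** Let $G$ be the group generated by the $\sigma_\gamma$. The argument for irreducibility in Theorem 2.3, with $p^0=p^1=p$, shows that $G$ is transitive. A transitive group generated by transpositions is the full symmetric group. So, it suffices to write each $\sigma_\gamma$ as a product of transpositions belonging to $G$.

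Call $(x,0)$ a *source* and $(x,1)$ a *sink* if $x$ has even index, and conversely if the index is odd. The matching of an admissible path joins sources to sinks. By Lemma 3.4, the same is true for every transversal path, and such a path also defines an element of $G$.

Given an admissible $\gamma$, consider the homotopy

$$\gamma_\rho(t)=p+\rho(\gamma(t)-p)+t(1-t)(u_0+tu_1),\qquad0\le\rho\le1. \tag{13}$$

For small $u_0,u_1$, it stays in $\mathcal P$, the path $\gamma_0$ induces the identity, and $\gamma_1$ induces $\sigma_\gamma$.

Let $A\subset\mathbb R^{2k}$ consist of the pairs $(\pi(z),\xi)$, with $z\in\pi^{-1}(\Theta)$, for which $\xi$ and the image of $D\pi(z)$ do not span $\mathbb R^k$. Where $D\pi$ has rank $k-1$, the vector $\xi$ lies in a hyperplane, and $z$ lies in a set of dimension at most $k-2$. Where the rank is smaller, $z$ lies in a set of dimension at most $k-3$, by (T3). Hence, $\dim A\le2k-3$.

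Apply Lemma 3.3 to the map $(t,\rho)\mapsto(\gamma_\rho(t),\gamma_\rho'(t))$, $0<t<1$, with this set $A$ and with the tangent bundle of $\Delta$ as $Y$. For almost all $(u_0,u_1)$, transversality of $\gamma_\rho$ fails only at tangencies with $\Delta$. At each of them, the function $\theta(t,\rho)=\varphi(\gamma_\rho(t))$ satisfies

$$\theta=\theta_t=0,\qquad\theta_\rho\,\theta_{tt}\ne0. \tag{14}$$

The set of these points $(t,\rho)$ is discrete by (14). It is closed by properness, and it stays away from $t=0,1$. So, it is finite.

Between the corresponding values of $\rho$, the matching is constant. At a point (14), the curve $s^2=\theta(t,\rho)$ changes as follows. If $\theta_{tt}<0$, a small circle appears or disappears. If $\theta_{tt}>0$, one resolution of a cross is replaced by the other.

Tangencies with the same value $\rho^*$ occur at different times $t$. We may pass them one by one, using paths $\gamma_{\rho(t)}(t)$ in which $\rho(t)$ is $C^1$-close to $\rho^*$ and equals a constant different from $\rho^*$ near each of these times. Such paths are transversal.

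If a single passage changes the matching, it cuts two different arcs and reconnects them. Both matchings join sources to sinks, so the two sources exchange their sinks. The two permutations thus differ by a transposition. Since both belong to $G$, so does the transposition. Hence, $\sigma_\gamma$ is a product of transpositions in $G$. □

**Proof of Theorem 2.6.** Let $K$ be the dimension of the space of polynomials of degree at most $r$ on $\mathbb R^n$. Let $S=\{1\le\|x\|\le2\}$, and choose distinct spheres $S_1,\dots,S_K$, centered at the origin, in the interior of $S$. Choose smooth functions $\kappa_j$ with disjoint supports in $S$, such that $\kappa_j=1$ near $S_j$.

Every open ball contains points $a_1,\dots,a_K$ that are not common zeros of a nonzero polynomial of degree at most $r$. We take them close to the first unit vector $e_1$. The normalized polynomials form a compact set. So, there is a $\delta>0$ such that no zero set of such a polynomial meets all $K$ closed balls of radius $\delta$ around the $a_j$.

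On $S$, put

$$\bar f(x)=x_1+\sum_{j=1}^K\kappa_j(x)\,(a_j-e_1)^\top x .$$

Then, $D^\top\bar f=a_j$ on $S_j$. If the $a_j$ are close enough to $e_1$, then $\|D\bar f\|\geq1/2$ on $S$. Extend $\bar f$ smoothly, such that

$$\bar f(x)=\tfrac12\|x-5e_1\|^2\ \text{ for }\|x\|\ge3,\qquad \bar f(0)<\inf_{\|x\|\ge1}\bar f(x)-1 .$$

Let $\varepsilon=\min\{\delta,1/5\}$, and let $f_0$ be as in the theorem. Its gradient tends to infinity in norm, so the canonical unfolding is proper. It has no stationary point in $S$. Its global minimizers exist and lie in $\{\|x\|<1\}$. Its minimum over the closed unit ball around $5e_1$ is attained in the interior, so it has a stationary point in $\{\|x\|>2\}$.

These two regions define the two classes. A connected set meeting both regions meets every $S_j$. Its image under $D^\top f_0$ therefore meets all $K$ balls, and cannot lie in the zero set of a nonzero polynomial of degree at most $r$. □

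## 4. Final Remarks

Inequality constraints $g_j(x)\ge0$ can be included by writing them as $g_j(x)-y_j^2=0$. Suppose that the original problem is regular in the sense of Ref. 1, Definition 1.5. Suppose also that the sets $\{\|h\|\le R,\ g_j\ge-R\text{ for all }j\}$ are bounded for all $R$. Then, the norm of the new constraint map tends to infinity, and the new constraints have independent gradients on the feasible set.

At a critical point, the new restricted Hessian is the direct sum of the old one and a diagonal matrix. Up to sign, the diagonal entries are twice the multipliers of the active inequalities. So, the new problem is regular, and Theorems 2.2 and 2.3 apply to its extended unfolding with bounded terms $\omega q$. Every critical point of the original problem is visited. A point with $i$ inactive inequalities is represented $2^i$ times.

It is essential that pathfollowing does not stop on its first arrival at the given problem. Let $n=1$ and $m=0$. Suppose that $f_0'(x)\to\pm\infty$ as $x\to\pm\infty$, and that the critical points of $f_0'$ are nondegenerate, with values $10,-1,1,-10$ from left to right. By stretching the $x$-axis on both sides of the middle zero $\bar x$ of $f_0'$, we can make $\bar x$ the global minimizer.

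Take any admissible path from $a=-20$ to $a=0$, and let $t^*$ be the last time with $|a(t^*)|=1$. At $t^*$, the branch ending at $\bar x$ joins a neighboring branch, which also runs to $t=1$. So, the arc from the unique starting point never ends at $\bar x$. By Theorem 2.4, the continued curve nevertheless passes through $\bar x$.

Our results are qualitative. The transition probabilities in Theorem 2.3 may be very small, and we have no test for deciding that all critical points have been seen. Theorem 2.2 meets the critical points at different times $\tau_j$, and it does not assert that all of $\Sigma(\gamma)$ is connected. Two questions remain open. The first is to find natural classes of problems for which the chain in Theorem 2.3 mixes rapidly. The second is to find the counterpart of Theorem 2.5 for even $d$, where points of Type 3 preserve the parity of the index and the orientation used above is lost.
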